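# The Price of Fast Switching in Learning Mixtures of Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how short the segments of one continuous trajectory can be when a mixture of linear dynamical systems (LDSs) is learned from it. For models with $\|A^t\|\le\kappa\rho^t$, Chen and Poor require segment length $T\ge\log(2\kappa)/(1-\rho)$. They then obtain exact classification and error $\tilde O(\sqrt{d/N})$ from $N$ samples in dimension $d$. We show that no algorithm can drop this requirement, and we find the cost of violating it. In high dimension, once the gain $G=\kappa\rho^T$ exceeds a constant, the minimax error is $G^2\sqrt{d/N}$, up to factors polynomial in $T$ and $1/(1-\rho)$. The lower bound holds even when the labels are revealed. Two fully observed, fully excited, nilpotent systems of norm at most 2 can require $2^{\Omega(\sqrt d)}$ samples, although $\tilde O(d^{3/2})$ suffice under slower switching. Exact classification becomes impossible at $G>1$, however long the trajectory is.

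## 1 Introduction

Suppose that several stable LDSs take turns driving one state vector, and that we wish to learn all of them from the resulting record. Chen and Poor [CP22] study this problem as "Case 1" of their mixture model. It has three ingredients.

- *Stable models.* There are $K$ pairs $\theta_k=(A^{(k)},W^{(k)})$ of $d\times d$ matrices, with $\|(A^{(k)})^t\|\le\kappa\rho^t$ for all $t\ge1$.
- *One trajectory.* Time is cut into $M$ segments of length $T$, and segment $m$ has a label $k_m\in[K]$. Starting from zero, and with independent noise,
$$x_{t+1}=A^{(k_m)}x_t+w_t,\qquad w_t\sim\mathcal N(0,W^{(k_m)}),\qquad (m-1)T\le t<mT.\tag{1}$$
The sample size is $N=MT$.
- *Goal.* Recover the labels, and estimate the models in spectral norm.

Theorem 2 of [CP22] gives exact classification and, for fixed $K$, error $\tilde O(\sqrt{d/N})$, in which $\kappa$ appears only inside a logarithm. Its condition on $T$ contains a term $\log(2\kappa)/(1-\rho)$ that is absent when trajectories are restarted. This term makes the **gain**
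$$G:=\kappa\rho^T$$
at most $1/2$, which keeps the state bounded. Example 1 of that paper shows that the state can explode otherwise, and its discussion asks whether non-mixing data can be handled.

An exploding state defeats their proof, but it is not obviously an obstacle to learning. The noise still excites every direction, and a large state raises the signal-to-noise ratio. For a single LDS, mixing is known to be unnecessary [SMT+18]. One might therefore expect a better algorithm to remove the extra term. We prove that none can.

### 1.1 Main contributions

1. *The minimax rate.* When $G\ge8$, every estimator has error of order at least $G^2\sqrt{d/N}$, up to powers of $T$, even if it knows the labels. An estimator based on Gaussian bridges attains this rate. It also does so with hidden labels, given enough separation and data.
2. *An exponential example.* Two models of bounded norm, with well-conditioned noise and a known alternating schedule, can require $2^{\Omega(\sqrt d)}$ samples.
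3. *A sharp threshold for classification.* When $G>1$, there are well-separated mixtures in which $\Omega(d/T)$ segments cannot be classified noticeably better than by guessing. Hence even the leading constant of the extra term in [CP22] is optimal.

All lower bounds are information-theoretic. Section 3 states them precisely, with their conditions on the dimension.

### 1.2 Notation

We write $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms, $\otimes$ for the Kronecker product, and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive universal constants, which $\lesssim$ hides. The set of segments with label $k$ is $\mathcal C_k$. The model class is
$$\Theta=\Big\{(A,W):\ \|A^t\|\le\kappa\rho^t\text{ for all }t\ge1,\quad \tfrac14I\preceq W\preceq4I\Big\}.$$

## 2 Constructions and algorithms

### 2.1 Preliminary facts

**Reflecting a root.** For $p>0$ and real $z,z'$,
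$$\frac{(\sqrt{1+p}\,z'-z)^2}{p}-\frac{(z'-\sqrt{1+p}\,z)^2}{p}=z'^2-z^2.\tag{2}$$
Let $\zeta\sim\mathcal N(0,1)$. Up to a constant, the first term is twice the negative log-density of the contracting step $z'=(z+\sqrt p\,\zeta)/\sqrt{1+p}$. The second plays the same role for the expanding step $z'=\sqrt{1+p}\,z+\sqrt p\,\zeta$. Along a path the right side telescopes, so the two path laws differ only through a weight on the last state. This is the classical equivalence of reciprocal autoregressive roots [BD91].

**Bridges.** For $\theta=(A,W)$ and square-summable sequences $x,y$ indexed by $t\ge1$, with $x_0=y_0=0$, define
$$\mathcal J_\theta(x,y)=\sum_{t\ge0}(x_{t+1}-Ax_t)^\top W^{-1}(y_{t+1}-Ay_t).$$
This form is block tridiagonal and shift invariant. Let $J_\theta$ be the matrix of its restriction to sequences supported on $[T-1]$. It has size $D=(T-1)d$.

Condition on $x_0,x_T,x_{2T},\dots$ in (1). By the product form of the density, the interiors of the segments are then independent Gaussian vectors. An interior generated by $\theta$ has covariance $J_\theta^{-1}$. Its mean is a linear function of its two endpoints, with coefficients depending only on $\theta$. These facts hold however large the state is.

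### 2.2 Hard instances

**Procedure.** A *network* consists of $q$ sites with weights $p_i\in(0,1]$, and directed edges of color 1 or 2. Each site has at most one incoming and one outgoing edge of each color. Put
$$B_k=\sum_{i\to j\text{ of color }k}\sqrt{\frac{p_i(1+p_j)}{p_j}}\;e_je_i^\top,\qquad H=\operatorname{diag}\Big(\frac{p_i}{1+p_i}\Big).$$
We call $((I-H)B_k,\ I-H)$ the *twin* of the model $(B_k,I)$. Let $r=\lfloor d/q\rfloor$. The *null instance* consists of $r$ independent copies:
$$A^{(k)}=B_k\otimes I_r,\qquad W^{(k)}=I.$$
For each unit vector $u\in\mathbb R^r$, an *alternative* replaces the copy in direction $u$ by the twin:
$$A_u^{(k)}=A^{(k)}-HB_k\otimes uu^\top,\qquad W_u^{(k)}=I-H\otimes uu^\top.$$
The remaining $d-qr$ coordinates are standard white noise.

All these noise covariances lie between $I/2$ and $I$. The $t$-th power of each transition matrix has norm at most $\|B_k^t\|$, which is the largest product of coefficients along a $t$-edge path of color $k$. For an edge $i\to j$, the null and any alternative differ in spectral norm by
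$$\sqrt{\frac{p_ip_j}{1+p_j}}\ \text{ in block }(j,i)\text{ of }A,\qquad \frac{p_j}{1+p_j}\ \text{ in block }(j,j)\text{ of }W.\tag{3}$$

**Rationale.** Given the labels, link the space-time point $(i,t)$ to $(j,t+1)$ whenever $i\to j$ is an edge whose color is the label at step $t$. We call the maximal linked chains *particles*. Each particle is a scalar autoregression, which (2) relates to its twin. Only its last state tells the two apart, no matter how long it lives.

We arrange for every particle that visits a heavy site to survive until the end. There are at most $q$ survivors, and their evidence can be hidden among the $r$ copies. All other particles carry very little evidence. Each model is nevertheless nilpotent, because paths of a single color are finite.

### 2.3 Bridge matching

**Procedure.** For a set $S$ of segments, let the rows of $Y_S\in\mathbb R^{|S|\times D}$ be their interiors, and let the rows of $Z_S\in\mathbb R^{|S|\times2d}$ be their endpoints. Let $\Pi_S$ project onto the orthogonal complement of the columns of $Z_S$. Its rank is $\nu_S\ge|S|-2d$. Define
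$$\hat\Sigma_S=Y_S^\top\Pi_SY_S/\nu_S,\qquad R(S,\theta)=J_\theta^{1/2}\hat\Sigma_SJ_\theta^{1/2}-I.$$
Let $n$ be a known lower bound on every $|\mathcal C_k|$, and let $\delta\le1/2$ be a failure probability. For a large constant $C_1$, set
$$\eta=C_1\sqrt{\frac{Td+\log(K/\delta)}{n}},\qquad\iota=\log\frac M\delta,\qquad s=D^2+2d.$$

- *Known labels.* Output any $\hat\theta_k\in\Theta$ with $\|R(\mathcal C_k,\hat\theta_k)\|\le\eta$.
- *Hidden labels.* Output any partition into $K$ sets $\hat{\mathcal C}_l$ of size at least $n$, and models $\hat\theta_l\in\Theta$, such that
  - (a) $\|R(S,\hat\theta_l)\|_{\rm F}\le C_1\iota$ for every $S\subseteq\hat{\mathcal C}_l$ with $|S|=s$;
  - (b) $\|R(S,\hat\theta_l)\|\le\eta$ for every $S\subseteq\hat{\mathcal C}_l$ with $|\hat{\mathcal C}_l\setminus S|\le Ks$.

**Rationale.** Regressing out the endpoints removes the explosion exactly. The loss comes from recovering $\theta$ from $J_\theta$, which amplifies errors by about $G^2$. The procedure serves to certify that the lower bound is tight, and we do not claim that it is computationally efficient.

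## 3 Main results

### 3.1 Model assumptions

Throughout, $\kappa\ge1$ and $1/2\le\rho<1$. An *instance* consists of $K$ models in $\Theta$ and a deterministic label sequence. Its separation is
$$\Delta^2=\min_{k\ne l}\ \|A^{(k)}-A^{(l)}\|_{\rm F}^2+\|W^{(k)}-W^{(l)}\|_{\rm F}^2.$$
Up to constants, this is Assumption 1 of [CP22] with well-conditioned noise.

The algorithm of [CP22] also receives long segments for its first stage. To cover these, Theorems 1 and 3 allow a *warm-up*. The trajectory then starts from zero at time $-N_0$, and its first $N_0$ steps form segments longer than $T$, with any prescribed labels known to the learner. Elsewhere $N_0=0$.

### 3.2 Theoretical guarantees

**Theorem 1 (Estimation lower bound).** *Let $G\ge8$, $d\ge CT^6$ and $N\ge d$. Let the labels alternate $1,2,1,2,\dots$ from time 0 on. There is a family of instances with $K=2$ and $\Delta^2\ge d/4$ such that every estimator $\hat A$ satisfies, on some instance,*
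$$\mathbb P\Big(\min_k\|\hat A-A^{(k)}\|\ge c\min\Big\{1,\ \frac1{T^3N_0},\ \frac{G^2}{T^4}\sqrt{\frac dN}\Big\}\Big)\ge\frac38.$$
*The middle term is omitted if $N_0=0$. The same bound holds for estimating $W^{(k)}$.*

**Theorem 2 (Exponential sample complexity).** *For every $d\ge C$ there is a family of pairs of models with $A^{(k)}$ nilpotent, $\|A^{(k)}\|\le2$, $I/2\preceq W^{(k)}\preceq I$ and $\Delta^2\ge d/4$, with the following property. If the labels alternate, $T\le c\sqrt d$ and $N\le2^{c\sqrt d}$, then every estimator of $A^{(1)}$ has error at least $1/4$ with probability at least $3/8$ on some pair. The same holds for $W^{(1)}$.*

**Theorem 3 (Classification lower bound).** *Let $G>1$, $d\ge80T\log(2d)/\min\{1,\log G\}$ and $N\ge\max\{2d,N_0\}$. There are a set $\mathcal U$ of at least $d/(8T)$ segments and a family of instances with $K=4$ and $\Delta^2\ge d/2$, with the following properties.*

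*Each label occupies at least $1/8$ of the segments, and the labels outside $\mathcal U$ are the same throughout the family. Every classifier labels all of $\mathcal U$ correctly with probability at most $2^{-|\mathcal U|}+4/d^2$ on some instance. It also makes at least $(1/2-2/d^2)|\mathcal U|$ errors in expectation on some instance.*

**Theorem 4 (Upper bound).** *Let $T\ge3$. With probability at least $1-\delta$, bridge matching achieves*
$$\|\hat A^{(k)}-A^{(k)}\|+\|\hat W^{(k)}-W^{(k)}\|\lesssim\Big(1+\frac{G^2}{1-\rho}\Big)\sqrt{\frac{Td+\log(K/\delta)}{n}},\qquad k\in[K],$$
*in each of the following cases.*

1. *The labels are known and $n\ge C(Td+\log(K/\delta))$.*
2. *The labels are hidden, $n\ge CK^2(Td)^3\iota^2$ and $\Delta\ge C\kappa^8\iota/(1-\rho)^3$. Here the bound holds up to a permutation, and at most $2K^2(Td)^2$ segments are mislabeled.*

Theorems 1 and 4 together determine the rate.

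**Corollary 1.** *Let $K=2$, with each label on at least a third of the segments. Suppose $T\ge3$, $G\ge8$, $d\ge CT^6$ and $N\ge C(G^4+T^2)d$. The smallest error $\epsilon^\star$ that can be guaranteed with probability $3/4$ from labeled data obeys*
$$\frac c{T^4}\,G^2\sqrt{\frac dN}\ \le\ \epsilon^\star\ \le\ \frac{CT}{1-\rho}\,G^2\sqrt{\frac dN}.$$
*The same bounds hold with hidden labels over instances with $\Delta^2\ge d/4$, whenever these meet the conditions of Theorem 4(2).*

We comment on three consequences.

- *Segment length.* Put $T_\star=\log\kappa/\log(1/\rho)$, so that $G=\rho^{-(T_\star-T)}$. The sample complexity scales as $G^4$, so each step by which $T$ falls short of $T_\star$ costs a factor $\rho^{-4}$. For fixed $\rho$, the two bounds in Corollary 1 differ by a factor polylogarithmic in $\kappa$, whereas $G$ can be polynomial in $\kappa$.
- *The extra term in [CP22].* Fix $\gamma<1$ and a large constant $\kappa$. Take $1/(1-\rho)=\sqrt d$ and $T=\lceil\gamma\log(2\kappa)/(1-\rho)\rceil$. Then $G$ stays above a constant larger than 1 as $d$ grows. The other conditions of their Theorem 2 ask only for polylogarithmic $T$ and a polynomial warm-up, both of which Theorem 3 allows. So no algorithm meets their guarantee if the term is multiplied by a constant below 1.
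- *Slow versus fast switching.* The pairs in Theorem 2 lie in $\Theta$ with $\rho=1/2$ and $\kappa=2^{O(\sqrt d)}$. If $T\ge C\sqrt d$, or if segments are restarted from zero, then [CP22, Theorem 5] learns them to constant accuracy from $\tilde O(d^{3/2})$ labeled samples.

## 4 Related works

**Mixtures of LDSs.** Later work treats partially observed systems with inputs, using tensor methods [BLMY23, RD24]. Regression from many trajectories is analyzed in [TFS22]. These papers use independent trajectories, so the state cannot grow from one segment to the next.

**Switched systems.** That fast switching can destabilize stable modes is classical [Lib03]. The closest finite-sample result is due to Shi, Mazhar and De Schutter [SMD22]. In our notation, they bound the least-squares error with known labels, identity noise covariance and $G\le1$, and their bound is logarithmic in $\kappa$. Hespanhol and Aswani [HA19] prove consistency under arbitrary known switching when the noise is supported on a known compact set. We know of no earlier lower bound or minimax rate for $G>1$.

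**Hardness of identification.** Tsiamis and Pappas [TP21] obtain exponential lower bounds from long, weakly excited chains. They also show that a single fully excited, non-explosive system of bounded norm has polynomial sample complexity. Theorem 2 shows that this second conclusion fails for two alternating systems. Least squares is inconsistent in the presence of repeated explosive roots [Nie08, PM13, SR19]. That phenomenon suggested our use of identical expanding copies. Those results concern one estimator and an unstable matrix, whereas ours concern all estimators and individually stable matrices.

**Borrowed techniques.** The second-moment calculation in Lemma 1 is the standard one for spiked covariance models [PWBM18]. Conditioning on a sublattice to obtain independence is Besag's coding method [Bes74], and Gaussian bridges are studied as reciprocal processes in [LFK90]. Testing all large subsets follows the idea of resilience [SCV18].

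## 5 Analysis

We state five lemmas, proved in Appendix A, and then deduce the theorems.

**Hiding the twin.** For a particle $\pi$, define
$$\mu_\pi=1-\prod_{(i,t)\in\pi}(1+p_i)^{-1}\le\min\Big\{1,\sum_{(i,t)\in\pi}p_i\Big\}.$$

**Lemma 1.** *Fix a network and a label sequence. Suppose $r\ge20$ and $\sum_\pi\mu_\pi^2\le r/10$. Then the null law of the trajectory is within total variation $1/4$ of the mixture of the alternatives over uniform $u$.*

**A network that uses the full gain.**

**Lemma 2.** *Let $g=G/4\ge2$. There is an integer $q\in[6,6T^3]$ such that, for every $0<\epsilon\le\min\{1/3,\,g^2/(3T)\}$, some network on $q$ sites has these properties.*

1. *All weights are at most $\epsilon$. Two sites $h,h'$ of weight $\epsilon$ are joined by an edge $h\to h'$ of each color.*
2. *$\|B_k^t\|\le\kappa\rho^t$ for all $t\ge1$, and $\|B_1-B_2\|_{\rm F}^2\ge q/2$.*
3. *If the labels alternate from time 0 on, every particle that ends before time $N$ has total weight at most $2T\epsilon/g^2$ at positive times.*

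**Masking the last segments.**

**Lemma 3.** *Under the hypotheses of Theorem 3, there is a family with the stated size of $\mathcal U$, separation and label properties. It is indexed by a matrix $F$ and by the labels $\omega\in\{1,4\}^{\mathcal U}$ on $\mathcal U$. For a suitable prior on $F$, the laws $\mathbb P_\omega$ of the trajectory are pairwise within total variation $4/d^2$.*

**From bridges to models.**

**Lemma 4.** *Let $T\ge3$, and let $\theta=(A,W)$ and $\theta'=(A',W')$ lie in $\Theta$. If $\|R(S,\theta)\|$ and $\|R(S,\theta')\|$ are both at most $\eta\le1/2$ for some $S$, then*
$$\|A-A'\|+\|W-W'\|\lesssim\eta\Big(1+\frac{G^2}{1-\rho}\Big).$$
*Without that hypothesis,*
$$\|A-A'\|_{\rm F}+\|W-W'\|_{\rm F}\lesssim\frac{\kappa^2}{1-\rho}\|J_\theta-J_{\theta'}\|_{\rm F}.\tag{4}$$

**Lemma 5.** *In each case of Theorem 4, $\eta\le1/2$, and the true models and labels pass the tests of Section 2.3 with probability at least $1-\delta$.*

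**Proof of Theorem 1.** Use the network of Lemma 2 with
$$\epsilon=\min\Big\{\frac13,\ \frac1{qN_0},\ \frac{g^2}{20qT}\sqrt{\frac dN}\Big\},$$
which is allowed because $N\ge d$. The condition on $d$ gives $d\ge80q^2$. All instances lie in $\Theta$ and have $\Delta^2\ge(r-1)q/2\ge d/4$.

Exactly $q$ particles reach time $N$. For any other particle, write its total weight as $a_\pi+b_\pi$, where $a_\pi$ is collected at times $t\le0$. Then $\sum a_\pi\le qN_0\epsilon\le1$. Also $b_\pi\le2T\epsilon/g^2$, and $b_\pi>0$ for at most $qN$ particles. Hence
$$\sum_\pi\mu_\pi^2\le q+2+\frac{8qNT^2\epsilon^2}{g^4}\le\frac d{40q}+\frac d{50q}\le\frac r{10}.$$
By Lemma 1, the two error probabilities of any test between the null and the mixture sum to at least $3/4$.

Block $(h',h)$ is the same in both transition matrices. By (3), it differs between the null and each alternative by at least $3\epsilon/4$. An estimator with $\min_k\|\hat A-A^{(k)}\|<3\epsilon/8$ therefore gives a correct test. So this event fails with probability at least $3/8$ on some instance. The argument for $W$ uses block $(h',h')$. Finally, $q\le6T^3$ gives the stated bound. ∎

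**Proof of Theorem 2.** Let $L=\lfloor\sqrt d/20\rfloor$. Take sites $-L,\dots,L$ with weights $p_i=2^{-|i|}$, edges $i\to i+1$ of color 1, and edges $i+1\to i$ of color 2. Then $q=2L+1$ and $r\ge20q$.

Coefficients lie in $[\sqrt2,\sqrt3]$ on outward edges and are at most 1 on inward edges. Thus each $B_k$ is nilpotent with norm at most 2, and $\Delta^2\ge4L(r-1)\ge d/4$.

Let $T\le L/2$. The position of a particle follows a $2T$-periodic sawtooth with a range of length $T$. A particle that ends before time $N$ therefore has fewer than $2T$ points. It ends at $\pm L$, so it visits only sites with $|i|\ge L-T$, and $\mu_\pi\le L2^{-L/2}$. One particle ends at each step. For $N\le2^L/L^2$ we get $\sum\mu_\pi^2\le q+1\le r/10$.

By (3), the edge $0\to1$ gives a gap $1/\sqrt3$ in $A^{(1)}$, and site 0 gives a gap $1/2$ in $W^{(1)}$. Lemma 1 and the preceding testing argument finish the proof. ∎

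**Proof of Theorem 3.** Draw $\omega$ uniformly and fix any $\omega_0$. By Lemma 3,
$$\mathbb E_\omega\mathbb P_\omega(\hat\omega=\omega)\le\mathbb E_\omega\mathbb P_{\omega_0}(\hat\omega=\omega)+4/d^2=2^{-|\mathcal U|}+4/d^2.$$
Comparing sequences that differ in one label shows that each label is wrong with probability at least $(1-4/d^2)/2$. Each of these averaged bounds is attained by some $(F,\omega)$. ∎

**Proof of Theorem 4.** Case 1 is immediate from Lemmas 4 and 5. For Case 2, work on the event of Lemma 5. Every $\theta\in\Theta$ obeys
$$\|J_\theta\|\le16\kappa^2,\qquad\|J_\theta^{-1}\|\le4\kappa^2/(1-\rho)^2.$$
The second bound holds because a sequence is the convolution of its residuals $x_{t+1}-Ax_t$ with $(A^t)_{t\ge0}$.

Call $(k,l)$ *large* if $|\mathcal C_k\cap\hat{\mathcal C}_l|\ge s$. Applying test (a) for both models to $s$ common segments gives
$$\|J_{\theta_k}^{-1}-J_{\hat\theta_l}^{-1}\|_{\rm F}\lesssim\kappa^2\iota/(1-\rho)^2.$$
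If $(k,l)$ and $(k',l)$ were both large with $k\ne k'$, we would get $\|J_{\theta_k}-J_{\theta_{k'}}\|_{\rm F}\lesssim\kappa^6\iota/(1-\rho)^2$. By (4), this contradicts the assumed separation.

Since $n\ge Ks$, every $k$ belongs to a large pair. The large pairs therefore form a permutation, and fewer than $K^2s\le2K^2(Td)^2$ segments are mislabeled. For a large pair, $S=\mathcal C_k\cap\hat{\mathcal C}_l$ omits at most $Ks$ segments from either set. Test (b) holds for both models on $S$, so Lemma 4 applies. ∎

## 6 Discussion

The segment length required by Chen and Poor marks a real change in the problem. Below it, exact classification fails, and the cost of estimation grows exponentially in the shortfall.

Several gaps remain. Our estimation bounds differ by powers of $T$ and $1/(1-\rho)$, so they do not settle the dependence on mixing time when $\kappa$ is bounded. We do not know whether $\sqrt d$ in Theorem 2 can be replaced by $d$, or whether the lower bounds persist under independent random labels. The upper bound with hidden labels needs strong separation and exhaustive search, and an efficient replacement would be valuable.

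## Appendix A Proofs for Section 5

### A.1 Proof of Lemma 1

**Step 1: one copy.** Under both $(B_k,I)$ and its twin, distinct particles use disjoint noise variables and are independent. Fix a particle. Let $z_j$ be its $j$-th value multiplied by $\sqrt p$, where $p$ is the weight of its $j$-th site, and put $z_0=0$. The original and the twin give, respectively,
$$z_j=\sqrt{1+p}\,z_{j-1}+\sqrt p\,\zeta_j,\qquad z_j=\frac{z_{j-1}+\sqrt p\,\zeta_j}{\sqrt{1+p}},$$
with independent standard normal $\zeta_j$.

By (2), the twin density is proportional to the original density times $\exp(-z_{\rm end}^2/2)$. Under the original law, $1+\operatorname{var}z_j=(1+p)(1+\operatorname{var}z_{j-1})$. Choose linear coordinates in which this law is standard Gaussian and one coordinate is proportional to $z_{\rm end}$. The twin changes only the variance of that coordinate, to $1/(1+\operatorname{var}z_{\rm end})=1-\mu_\pi$.

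**Step 2: all copies.** Apply this change of coordinates to every copy. The data reduce to one vector per particle, with law $\mathcal N(0,I_r)$ under the null and $\mathcal N(0,I_r-\mu_\pi uu^\top)$ under the alternative. These vectors are independent, and the remaining variables carry no information.

For independent uniform $u,v$, Gaussian integration gives
$$1+\chi^2=\mathbb E\prod_\pi\big(1-\mu_\pi^2\langle u,v\rangle^2\big)^{-1/2}\le\mathbb E\big(1-\langle u,v\rangle^2\big)^{-j},\qquad j=\lceil r/20\rceil.$$
Here we used $1-ax\ge(1-x)^a$ for $a,x\in[0,1]$. Since $1-\langle u,v\rangle^2\sim\mathrm{Beta}(\frac{r-1}2,\frac12)$ and $j\le r/10$, the right side equals
$$\prod_{i=1}^j\frac{r-2i}{r-1-2i}\le\exp\Big(\frac j{r-1-2j}\Big)\le e^{2/15}<\frac54.$$
The total variation is at most $\sqrt{\chi^2}/2\le1/4$. ∎

### A.2 Proof of Lemma 2

**Step 1: the network.** Let $\ell$ be the odd member of $\{T-1,T\}$. For each color $k$, take a *main line* of that color,
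$$\alpha^k_T\to\dots\to\alpha^k_1\to h\to h'\to\beta^k_1\to\dots\to\beta^k_T.$$
The two lines share only $h$ and $h'$. For each $k$ and $i\in[T]$, add a *return track* from $\beta_i^k$ to $\alpha_i^k$ through new sites. It consists of $\ell$ blocks of $T$ edges, with block colors $3-k,\,k,\,\dots,\,3-k$. The number of sites is $q=2+2T+2\ell T^2\in[6,6T^3]$.

Give $h,h'$ level 0 and the $\beta$'s level 1. Sites entered by an edge of the $j$-th block of a track have level $j+1$, so the $\alpha$'s have level $\ell+1$. A site of level $\lambda$ has weight $\epsilon g^{-2\lambda}$. This gives property 1.

**Step 2: stability and separation.** The maximal paths of one color are the main lines and the blocks. Along any subpath, the product of coefficients is
$$g^{\text{final level}-\text{initial level}}\prod\sqrt{1+p_j},$$
where the product runs over the sites entered. Their weights sum to at most $2\epsilon+2T\epsilon/g^2\le4/3$, so this product is at most $e^{2/3}<2$.

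A subpath with $t\le T+1$ edges gains at most one level. Its product is at most $2g=G/2\le\kappa\rho^{T+1}\le\kappa\rho^t$. A longer subpath runs from an $\alpha$ to a $\beta$ and has $t\le2T+1$. Its product is at most
$$2g^{-\ell}\le2g\cdot2^{-T}\le\kappa\rho^{2T+1}\le\kappa\rho^t.$$

Every site except $h,\alpha_1^1,\alpha_1^2$ has an outgoing edge of coefficient at least 1 that occurs in only one color. Hence $\|B_1-B_2\|_{\rm F}^2\ge q-3\ge q/2$. This gives property 2.

**Step 3: survival.** A particle at $h$ always moves to $h'$. Suppose a particle is at $h'$ at a positive time, with $i\in[T]$ steps left in a segment of label $k$. It ends that segment at $\beta_i^k$. The next $\ell$ segments carry it along the return track to $\alpha_i^k$. The following segment has label $k$ and brings it back to $h$. It therefore survives until time $N$.

Every other particle avoids $h,h'$ at positive times. It visits at most $T$ of the $\beta$'s, then at most one track, then at most $T-1$ further $\alpha$'s. Its total weight is at most
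$$T\epsilon\Big(g^{-2}+\sum_{j\ge2}g^{-2j}+g^{-4}\Big)\le2T\epsilon/g^2.$$
This gives property 3. ∎

### A.3 Proof of Lemma 3

**Step 1: the models.** Put $b=\lfloor d/(8T)\rfloor$, $q=4bT\le d/2$ and $a=G^{1/(2T)}$. The hypothesis on $d$ gives
$$b\ge\frac d{16T},\qquad\Lambda:=a^{2q}=G^{4b}\ge(2d)^{20},\qquad\frac1d\le\frac12\min\{1,\log G\}.$$
Divide the edges $i\to i+1$ of the ring $\mathbb Z_q$ into $4b$ consecutive blocks of length $T$, numbered from 0. Even blocks have color 1. Odd blocks have color 2 in the first half of the ring and color 3 in the second. No nontrivial rotation preserves this coloring, since every orbit of such a rotation meets the second half.

Let $B_k=a\sum e_{i+1}e_i^\top$, summed over edges of color $k$, and let $B_4=B_1$. Write the state as $(\xi,y)\in\mathbb R^q\times\mathbb R^{d-q}$. For $k\in[4]$, set
$$A^{(k)}=\begin{pmatrix}B_k&0\\F&0\end{pmatrix},\qquad W^{(k)}=\begin{pmatrix}I&0\\0&kI\end{pmatrix}.$$
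Then $\Delta^2\ge d/2$.

Suppose $\|F\|\le1/d$. The $t$-th power of $A^{(k)}$ has norm at most $\sqrt G(1+\|F\|)\le G$ for $t\le T$. Its norm is at most $\sqrt G/2\le G\rho$ for $t=T+1$, and it vanishes afterwards. So the models lie in $\Theta$.

At step $t\ge0$, use the color of the edge leaving $t\bmod q$. Let $\mathcal U$ consist of the $2b$ segments of color 1 in the last $q$ steps, and label them by $\omega$. The other segments of color 1 alternate between labels 1 and 4. Since $N\ge4q$, each label occupies at least $1/8$ of the segments. The law of $\xi$ depends on neither $\omega$ nor $F$.

**Step 2: the last lap dominates.** Put $V_j=\sum_{i<j}a^{2i}$, the variance of a particle at its $j$-th point. No particle survives a whole warm-up segment, so a particle has at most $2T+1\le q$ points during the warm-up.

The particle at site $t\bmod q$ at time $t\ge0$ never dies. Its variance is $V_{t+t_0}$ for a fixed $t_0\in[0,q]$. No other particle survives $q$ consecutive steps at nonnegative times, because its offset would then be a rotation preserving the coloring. Hence all remaining entries of $\xi$ have variance at most $V_{2q}$.

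Fix $t\in[N-q,N-1]$ and $i=t\bmod q$, and write $V=V_{t+t_0}$. The entry $\xi_{t-jq,i}$ has variance at most $\Lambda^{-j}V$ whenever $t-jq\ge0$. Moreover $V\ge\Lambda^{N/q-3}V_{2q}$. Summing over all steps $\tau\ne t$, including the warm-up, and using $N/q\ge4$, we obtain
$$\mathbb E\Big[d^6+\sum_{\tau\ne t}\xi_{\tau,i}^2\Big]\le V\Big(\frac1{\Lambda-1}+(d^6+2N)\Lambda^{3-N/q}\Big)\le\frac{2d^6V}\Lambda.$$
Apply Markov's inequality at level $d^{-3}$, the bound $\mathbb P(\xi_{t,i}^2<d^{-6}V)\le d^{-3}$, and a union bound. With probability at least $1-d^{-2}$, all $q$ such times satisfy
$$\frac{d^6+\sum_{\tau\ne t}\xi_{\tau,i}^2}{\xi_{t,i}^2}\le\frac{2d^{15}}\Lambda\le d^{-4}.\tag{5}$$

**Step 3: masking.** First let $F$ have independent $\mathcal N(0,d^{-6})$ entries, and let $\Xi$ have rows $\xi_\tau^\top$. Given $\xi$, the $d-q$ coordinate sequences of $y$ are independent. Each has law $\mathcal N(0,\Sigma_\omega)$, where
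$$\Sigma_\omega=d^{-6}\,\Xi\Xi^\top+\Omega_\omega$$
and $\Omega_\omega\succeq I$ is the diagonal matrix of noise variances. The ridge regression identity gives
$$(\Sigma_\omega^{-1})_{tt}=\min_f\Big\{d^6\|f\|^2+(e_t-\Xi f)^\top\Omega_\omega^{-1}(e_t-\Xi f)\Big\}.$$
Choosing $f=e_i/\xi_{t,i}$ and using (5) shows that $(\Sigma_\omega^{-1})_{tt}\le d^{-4}$ at the last $q$ steps.

Changing $\omega$ alters only those diagonal entries, each by at most 3. Therefore
$$\|\Sigma_\omega^{-1/2}(\Sigma_{\omega'}-\Sigma_\omega)\Sigma_\omega^{-1/2}\|_{\rm F}\le3qd^{-4}\le\tfrac32d^{-3}.$$
The conditional Kullback–Leibler divergence over all coordinates is at most $\frac d2(\frac32d^{-3})^2$. By Pinsker's inequality, the conditional total variation is at most $d^{-2}$. Allowing for the failure of (5) gives $2d^{-2}$.

Finally, $\mathbb P(\|F\|>1/d)\le d^2\,\mathbb E\|F\|_{\rm F}^2\le d^{-2}$. Conditioning the prior on $\|F\|\le1/d$ changes each law by at most $d^{-2}$, for a total of $4d^{-2}$. ∎

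### A.4 Proof of Lemma 4

**Step 1: exact identities.** Write $\mathcal J,\mathcal J'$ for the two forms and $Q=\mathcal J'-\mathcal J$. Fix unit vectors $u,v$ and $j\in\{0,1\}$. Let $x_t=A^{t-1}u$ for $t\ge1$. Let $y_t=(A')^{t-1-j}v$ for $t\ge1+j$, and $y_t=0$ earlier. Each sequence has a single nonzero residual under its own model, so
$$Q(x,y)=\begin{cases}u^\top(W'^{-1}-W^{-1})v,&j=0,\\ u^\top(A-A')^\top W'^{-1}v,&j=1.\end{cases}\tag{6}$$
Since $W$ and $W'$ are well conditioned, bounding these two matrices suffices.

Expand $Q(x,y)=\sum_{|t-t'|\le1}x_t^\top Q_{tt'}y_{t'}$. As $T\ge3$, every $Q_{tt'}$ is a block of $J_{\theta'}-J_\theta$. Each matrix in (6) is thus a sum of these blocks multiplied on the left by powers of $A^\top$ and on the right by powers of $A'$. Summing the resulting geometric series proves (4).

**Step 2: short windows.** The hypothesis places the eigenvalues $\lambda$ of $J_\theta^{-1}J_{\theta'}$ in $[\frac{1-\eta}{1+\eta},\frac{1+\eta}{1-\eta}]$. Hence $|\lambda-1|/\sqrt\lambda\le3\eta$. For an interval $E$, let $x_E$ be $x$ set to zero outside $E$, and put $Q_E=Q(x_E,y_E)$. Simultaneous diagonalization and shift invariance give
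$$|Q_E|\le3\eta\sqrt{\mathcal J(x_E,x_E)\,\mathcal J'(y_E,y_E)}\qquad\text{whenever }|E|\le T-1.\tag{7}$$

**Step 3: summing the windows.** Because $Q$ is block tridiagonal,
$$Q(x,y)=Q_{[1,T-1]}+\sum_{t\ge T-1}\big(Q_{[t,t+1]}-Q_{[t,t]}\big).$$
The restriction of $x$ to $[t,t']$ has only two nonzero residuals, $x_t$ and $-x_{t'+1}$. The same holds for $y$ under $A'$, with the interval starting no earlier than $1+j$. Also $\|x_t\|,\|y_t\|\le\kappa\rho^{t-2}$ for $t\ge2$.

By (7), the first window contributes at most $C\eta(1+\kappa^2\rho^{2T-4})$. The windows starting at $t\ge T-1$ contribute at most $C\eta\kappa^2\rho^{2t-4}$. Since $\rho\ge1/2$, the total is at most $C\eta(1+G^2/(1-\rho))$. Combine this with (6). ∎

### A.5 Proof of Lemma 5

Condition on all endpoints. For $S\subseteq\mathcal C_k$, Section 2.1 shows that $\nu_S(I+R(S,\theta_k))$ is a standard Wishart matrix of size $D$ with $\nu_S$ degrees of freedom.

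We use two standard bounds for such a matrix $X$ with $\nu$ degrees of freedom [Ver18, Theorems 4.6.1 and 6.2.1]. For $x\ge1$, each holds with probability at least $1-2e^{-x}$:
$$\|X-\nu I\|\lesssim\sqrt{\nu(D+x)}+D+x,\qquad|\langle U,X-\nu I\rangle|\lesssim\sqrt{\nu x}+x.$$
In the second, $U$ is a fixed symmetric matrix with $\|U\|_{\rm F}\le1$. The first bound, applied to the $K$ true clusters, proves Case 1. In both cases the lower bound on $n$ gives $\eta\le1/2$.

For test (a), apply the second bound to a $1/2$-net of at most $5^{D^2}$ matrices and to at most $M^s$ subsets, with $x=Cs\iota$. Since $\nu_S\ge D^2\ge s/2$, we get $\|R(S,\theta_k)\|_{\rm F}\lesssim\iota$.

For test (b), extend $\Pi_S$ by zeros. Its range is a subspace of the range of $\Pi_{\mathcal C_k}$, of codimension at most $Ks$. The difference of the two Wishart matrices is therefore Wishart with at most $Ks$ degrees of freedom. A union bound over at most $K(M+1)^{Ks}$ subsets bounds all these differences in norm by $CKs\iota$. Thus
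$$\|R(S,\theta_k)\|\lesssim\sqrt{\frac{D+\log(K/\delta)}n}+\frac{KD^2\iota}n.$$
The assumed bound on $n$ makes the right side at most a constant times $\sqrt{(Td+\log(K/\delta))/n}$. Taking $C_1$ large completes the proof. ∎

## References

- [BD91] P. Brockwell and R. Davis. *Time Series: Theory and Methods*. Springer, 1991.
- [Bes74] J. Besag. Spatial interaction and the statistical analysis of lattice systems. *JRSS B*, 1974.
- [BLMY23] A. Bakshi, A. Liu, A. Moitra and M. Yau. Tensor decompositions meet control theory: learning general mixtures of linear dynamical systems. arXiv:2307.06538.
- [CP22] Y. Chen and H. V. Poor. Learning mixtures of linear dynamical systems. arXiv:2201.11211.
- [HA19] P. Hespanhol and A. Aswani. Statistical consistency of set-membership estimator for linear systems. arXiv:1903.07552.
- [LFK90] B. Levy, R. Frezza and A. Krener. Modeling and estimation of discrete-time Gaussian reciprocal processes. *IEEE Trans. Automatic Control*, 1990.
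- [Lib03] D. Liberzon. *Switching in Systems and Control*. Birkhäuser, 2003.
- [Nie08] B. Nielsen. Singular vector autoregressions with deterministic terms: strong consistency and lag order determination. Nuffield College report, 2008.
- [PM13] P. Phillips and T. Magdalinos. Inconsistent VAR regression with common explosive roots. *Econometric Theory*, 2013.
- [PWBM18] A. Perry, A. Wein, A. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Annals of Statistics*, 2018.
- [RD24] M. Rui and M. Dahleh. Finite sample analysis of tensor decomposition for learning mixtures of linear systems. arXiv:2412.10615.
- [SCV18] J. Steinhardt, M. Charikar and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.
- [SMD22] S. Shi, O. Mazhar and B. De Schutter. Finite-sample analysis of identification of switched linear systems with arbitrary or restricted switching. arXiv:2203.09862.
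- [SMT+18] M. Simchowitz, H. Mania, S. Tu, M. Jordan and B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. *COLT*, 2018.
- [SR19] T. Sarkar and A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. arXiv:1812.01251.
- [TFS22] S. Tu, R. Frostig and M. Soltanolkotabi. Learning from many trajectories. arXiv:2203.17193.
- [TP21] A. Tsiamis and G. Pappas. Linear systems can be hard to learn. arXiv:2104.01120.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
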